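\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}\newcommand{\tr}{\operatorname{tr}}
\title{The Temperature of a Noisy Gate Depends on the Step:\\
\large Stationary Laws of Re-evaluated Search at Finite Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A search loop that re-scores parent and child with noise and keeps the apparent winner is a Markov chain, in general not a reversible one. Li (2026) showed that, as the steps shrink, its generator tends to that of a diffusion whose stationary law is the mutation equilibrium tilted by $e^{\beta f}$. Here $f$ is quality, $F$ is the distribution function of the noise difference, and $\beta=4F'(0)$. We analyse the stationary law of the chain itself, and we allow quality steps as large as the noise, so that detailed balance fails at order one. The tilt survives, with a new inverse temperature $\beta_F(v)$ that depends on the variance $v$ of a quality step. Li's constant is $\beta_F(0)$; for a Gaussian difference of standard deviation $s$, $\beta_F$ increases from $1.596/s$ to $2/s$. We prove a local form of this statement for reversible mutation with nearly Gaussian quality steps on any state space. For Langevin mutation on $\R^n$ we prove a global form. It gives convergence of the stationary laws in Li's limit and, under a log-Sobolev inequality and a condition on the variation of $|\nabla f|$, a relative entropy that stays bounded as $n\to\infty$ at fixed signal-to-noise ratio. We also find the temperature of a paired minibatch gate in a linear model, and we answer Li's existence question: every non-logistic symmetric noise admits a reversible mutation with no stationary law, while autoregressive mutation has one at every step size.
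\end{abstract}

\section{Introduction}
Many optimisers, including those in which a language model edits programs or prompts, compare a candidate with its parent on a noisy score and keep the winner. If both are scored afresh each time, the incumbent is a Markov chain, and its stationary law describes what the loop delivers in the long run. Let $f$ be true quality and $\pi_0$ the equilibrium of a reversible mutation operator. For a logistic noise difference the stationary law is a tilt $\pi_\beta\propto e^{\beta f}\pi_0$ \citep{barker1965}. The main theorem of \citet{li2026} treats other symmetric noise in a limit. With the dimension, $f$ and the noise law $F$ fixed, and the step size $h$ tending to zero, the rescaled generator converges to that of a Langevin diffusion for $\pi_\beta$, with $\beta=4F'(0)$.

Li points out three gaps. Convergence of the stationary laws is not proved. Their existence is left open. Finally, the limit makes every comparison almost pure noise, whereas in a paired minibatch gate the signal-to-noise ratio need not vanish with the step. The last gap is not a matter of sharpening an error term: at finite signal-to-noise ratio the chain is far from Barker's, and $4F'(0)$ is the wrong constant. We prove the following.
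\begin{enumerate}
\item \textbf{A finite step has its own temperature.} If quality steps are nearly Gaussian with variance $v$ and a slowly changing mean, the stationary law is locally a tilt at the value $\beta=\beta_F(v)$ that solves
\[\E[XF(X)]=0,\qquad X\sim N(-\beta v/2,\,v)\]
(Theorem~\ref{thm:local}). The bound is non-asymptotic and holds on any state space. The noise may be asymmetric or have atoms.
\item \textbf{For Langevin mutation the tilt holds globally, with constants free of the dimension} (Theorem~\ref{thm:global}). In Li's limit the stationary laws exist and converge, in total variation and in mean quality, at rate $O(h)$. At finite signal-to-noise ratio, under the conditions of Corollary~\ref{cor:plateau}, the relative Fisher information and entropy from the new tilt stay bounded as the size of the model grows, while the Fisher information from a tilt at the wrong temperature grows linearly.
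\item \textbf{Existence depends on the mutation operator.} Autoregressive mutation has a stationary law at every step size. For each non-logistic $F$, however, there are kernels satisfying all hypotheses of Li's theorem that have no stationary law for any $h$ (Proposition~\ref{prop:exist}).
\item \textbf{A paired minibatch gate is colder than the small-step formula says.} In a high-dimensional linear model, the constant $1.596$ in Li's formula $\beta\approx1.596\sqrt m/\tau$ must be replaced by an explicit number that increases to $2$ with the minibatch size $m$ (Proposition~\ref{prop:batch}).
\end{enumerate}
The new constant also accounts for the finite-step deviations in Li's simulations (Section~\ref{sec:sim}). Complete proofs are in Appendix~\ref{app}.

\section{Setting}
Let $\mathcal X$ be a measurable space, $f:\mathcal X\to\R$ a measurable function, and $K$ a Markov kernel reversible with respect to a probability measure $\pi_0$. We write $\Delta=f(y)-f(x)$, and $\E_x$ for expectation over $y\sim K(x,\cdot)$. When $\kappa(\beta)=\log\E_{\pi_0}e^{\beta f}$ is finite near $\beta$, the tilt $\pi_\beta=e^{\beta f-\kappa(\beta)}\pi_0$ has mean quality $\kappa'(\beta)$.

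\begin{definition}[Regime R]
A \emph{gate} is a measurable function $a:\mathcal X^2\to[0,1]$. From $x$, regime R proposes $y\sim K(x,\cdot)$, moves there with probability $a(x,y)$, and otherwise stays. Its transition kernel is denoted $P$.
\end{definition}

\paragraph{Noise.} Throughout, $F$ is a distribution function with $F(t)>0$ for some $t<0$. The basic gate is $a(x,y)=F(\Delta)$. We call $F$ \emph{symmetric} if $F(t)+F(-t)=1$ for all $t$. We call it \emph{regular} if it is positive, has three bounded continuous derivatives, and satisfies $F'(t)/F(t)\le C(1+|t|)$. Gaussian, logistic and Student laws are regular.

\paragraph{Distances.} For a probability measure $\mu=w\pi_0$ put
\[\mathcal E_\beta(\mu)=\iint\Big(\sqrt{w(x)}-e^{-\beta\Delta/2}\sqrt{w(y)}\Big)^2a(x,y)\,\pi_0(\dd x)K(x,\dd y).\]
This is the Dirichlet form of $\sqrt{\dd\mu/\dd\pi_\beta}$ for the edge weights $a(x,y)\pi_\beta(\dd x)K(x,\dd y)$. When it is small, $w(y)/w(x)$ is close to $e^{\beta\Delta}$ along most accepted moves, and we say that $\mu$ is locally a tilt. On $\R^n$ we also use the relative entropy $\KL$, the Wasserstein distance $W_2$, and the relative Fisher information
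\[I(\mu\mid\pi_\beta)=\int|\nabla\log w-\beta\nabla f|^2\,\dd\mu ,\]
where $\nabla\log w=\nabla w/w$ and $\nabla w$ is a weak gradient.

\section{Stationary law at finite signal-to-noise ratio}
\subsection{The temperature of a finite step}
\begin{lemma}[Finite-step temperature]\label{lem:beta}
For $v>0$ there is exactly one number $\beta=\beta_F(v)$ such that $\E[XF(X)]=0$ for $X\sim N(-\beta v/2,v)$, and $\beta_F$ is continuously differentiable.
\begin{enumerate}
\item[(a)] If $F$ is regular, $\beta_F$ extends to a $C^1$ function on $[0,\infty)$ with $\beta_F(0)=2F'(0)/F(0)$. For symmetric $F$ this is $4F'(0)$.
\item[(b)] If $F(t)=1/(1+e^{-bt})$, then $\beta_F\equiv b$.
\item[(c)] If $F(t)=\Phi(t/s)$ and $\lambda(z)=\Phi'(z)/\Phi(-z)$, then
\begin{equation}\label{eq:gauss}
\beta_F(v)=\frac2s\sqrt{\lambda'(z)},\qquad\text{where $z\ge0$ solves}\quad\frac z{\lambda(z)}=\frac v{v+s^2}.
\end{equation}
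This increases strictly from $\sqrt{8/\pi}/s$ to $2/s$, and $\beta_F'(0)/\beta_F(0)=(2/\pi-1/2)/s^2>0$.
\end{enumerate}
\end{lemma}
The definition has a simple reading. If quality steps from $\pi_\beta$ are Gaussian with variance $v$, reversibility of $K$ forces their mean to be $-\beta v/2$. The value $\beta_F(v)$ is the one at which the gate cancels this loss. This singles out one tilt, but it gives no reason for the stationary law to be a tilt at all. The next theorem supplies the reason.

\subsection{Finite steps: only the variance matters}
We use three one-step statistics of the search:
\[A(x)=\E_x\,a(x,y),\qquad D(x)=\E_x[\Delta\,a(x,y)],\qquad A_b^*(x)=\E_x[e^{b\Delta}a(y,x)].\]
Their Gaussian counterparts, for $X\sim N(u,v)$, are
\[\bar A=\E F(X),\qquad\bar D=\E[XF(X)],\qquad\bar A_b^*=\E[e^{bX}F(-X)].\]
Given functions $u(x)$ and $v(x)$, which model the mean and variance of $\Delta$, and a number $b_0$, define
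\[\varepsilon(x)=|A-\bar A|+|D-\bar D|+\sup_{|b|\le b_0}|A_b^*-\bar A_b^*|
+\E_x\big[(|u(y)-u(x)|+|v(y)-v(x)|)\,|\Delta|\big],\]
with barred quantities evaluated at $(u(x),v(x))$. Thus $\varepsilon$ is small when the Gaussian model fits and its parameters change little in one step. It does not measure the size of $\Delta$ or the failure of detailed balance. A pair-dependent gate needs to agree with $F$ only through the averages above.

\begin{theorem}[Finite-step tilt]\label{thm:local}
Let $\Theta=[-M,M]\times[v_-,M]$ with $M>v_->0$; if $F$ is regular, $v_-=0$ is also allowed. There are $b_0$ and $C$, depending only on $F$ and $\Theta$, with the following property. Take any $\mathcal X$, $K$, $f$, any gate $a$, and any measurable $(u,v):\mathcal X\to\Theta$. Let $\mu\ll\pi_0$ be a stationary law of regime R with $\int\E_x|\Delta|\,\dd\mu<\infty$. Then, for every $\beta\in\beta_F([v_-,M])$ and with $q=u+\beta_F(v)v/2$,
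\[\mathcal E_\beta(\mu)+\int\big(q^2+|A_\beta^*-A|\big)\,\dd\mu\ \le\ C\int\big[(\beta_F(v)-\beta)^2+\varepsilon\big]\,\dd\mu .\]
\end{theorem}
\begin{proof}[Proof sketch]
In stationarity neither $f$ nor $\log w$ changes on average. Combining these two facts through a multiplier $b(x)$ that depends on the state gives
$0\le\int[A_b^*-A+(b-\beta)D]\,\dd\mu$, up to an error controlled by $\varepsilon$. For Gaussian steps, $b=-2u/v$ makes the first two terms cancel. At $\beta=\beta_F(v)$ the third is then at most $-cq^2$, so $q$ is small. Finally $\mathcal E_\beta(\mu)\le\int(A_\beta^*-A)\,\dd\mu$, and $\bar A_\beta^*-\bar A$ is of second order in $q$ and $\beta-\beta_F(v)$. See Appendix~\ref{app:local}.
\end{proof}
If $v$ is constant we may take $\beta=\beta_F(v)$, and only $\varepsilon$ remains on the right. The mean step $u(x)$ may depend on features of $x$ other than its quality. Its concentration at $-\beta v/2$ is a conclusion of the theorem.

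\begin{example}[Small steps on any space]
Let $a=F(\Delta)$ with $F$ regular and symmetric, and suppose $|\Delta|\le h\le1$ and $|\E_x\Delta|\le h^2$. Take for $u,v$ the true mean and variance. Taylor expansion gives $\varepsilon=O(h^3)$, and Lemma~\ref{lem:beta} gives $\beta_F(v)=4F'(0)+O(h^2)$. Hence $\mathcal E_{4F'(0)}(\mu)=O(h^3)$, below the scale $h^2$ of a squared step. This recovers Li's constant with no Euclidean structure.
\end{example}

\subsection{Langevin mutation: a bound free of the dimension}
Let $\pi_0\propto e^{-V}$ on $\R^n$, with $V$ and $f$ smooth and $\liminf_{|x|\to\infty}V(x)/|x|^2>0$. Let $K_h(x,\cdot)$ be the law at time $h^2$ of
\[\dd Z_t=-\tfrac12\nabla V(Z_t)\,\dd t+\dd W_t,\qquad Z_0=x .\]
This kernel is $\pi_0$-reversible. For $V=|x|^2/2$ it is the autoregressive kernel $y=\rho x+\sqrt{1-\rho^2}\,\xi$, with $\xi\sim N(0,I)$ and $\rho=e^{-h^2/2}$. Write $\mathcal L=\tr\nabla^2-\nabla V\cdot\nabla$.

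\begin{definition}[Model of size $N$]
Put $R=\sqrt N+|\nabla V|$. The pair $(V,f)$ has \emph{size $N$ with constant $M\ge1$} if
\begin{enumerate}
\item[(A1)] $n\le N$, $\ |\nabla f|^2\le N$, $\ \|\nabla^2V\|_{\rm op}\le M$, $\ \|\nabla^2f\|_{\rm op}\le M$ and $0\le V\le MR^2$;
\item[(A2)] $|\nabla g|\le MR$ and $|\mathcal Lg|\le MR^2$ for $g=\mathcal Lf$ and for $g=|\nabla f|^2$.
\end{enumerate}
\end{definition}
A fixed model qualifies if $V\ge0$ is strongly convex outside a ball, with bounded second and third derivatives, and $f$ has bounded derivatives of orders one to four. Large models with local interactions qualify with $N=O(n)$ and $M$ independent of $n$. For these, take $V=|x|^2/2+\sum_{j\le n}V_j$ and $f=\sum_{j\le n}f_j$, where each term involves a bounded number of coordinates and each coordinate a bounded number of terms, the $V_j\ge0$ are uniformly bounded, and all derivatives of the terms of orders one to four are uniformly bounded.

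A quality step has variance about $h^2|\nabla f|^2\le Nh^2$. In Li's limit $Nh^2\to0$. We require only that $Nh^2$ be bounded, by a constant that may be large. Define the \emph{local inverse temperature}
\[\theta(x)=\beta_F\big(h^2|\nabla f(x)|^2\big).\]

\begin{theorem}[Global tilt]\label{thm:global}
Let $F$ be regular and $a=F(\Delta)$. There are $C$ and $h_0>0$, depending only on $F$ and $M$, such that the following holds for every model of size $N$ with constant $M$ and every $h\le h_0$ with $Nh^2\le M$. Regime R with kernel $K_h$ has a unique stationary law $\mu_h$ and converges to it in total variation from every start. Moreover $\int R^2\,\dd\mu_h\le CN$, and for every $\beta\in\beta_F([0,M])$,
\begin{equation}\label{eq:main}
I(\mu_h\mid\pi_\beta)\le\frac C{h^2}\int(\theta-\beta)^2\,\dd\mu_h+CNh^2 .
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
The Lyapunov function $e^{V/2}$ gives existence and tail bounds, and It\^o's formula bounds $\varepsilon$. Given that the chain has just moved to $x$, compare the law of its previous state with the law this state would have under $\pi_\beta$. The mean relative entropy between the two is at most $\int(A_\beta^*-A)\,\dd\mu_h$, which Theorem~\ref{thm:local} controls. The vector $\nabla\log w-\beta\nabla f$ is, up to small terms, the difference of the means of a sub-Gaussian score under these two laws. See Appendix~\ref{app:global}.
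\end{proof}
No mixing assumption is made. If $f$ is linear, $\theta$ is constant, and \eqref{eq:main} gives $I(\mu_h\mid\pi_\theta)\le CNh^2$ for every admissible $\pi_0$, however its coordinates interact.

\subsection{The plateau}
Say that $\pi_\beta$ satisfies $\mathrm{LSI}(M)$ if $\KL(\nu\mid\pi_\beta)\le M\,I(\nu\mid\pi_\beta)$ for all $\nu$. By the Bakry--\'Emery criterion this holds, for example, if $\nabla^2(V-\beta f)\ge(2M)^{-1}I$.

\begin{corollary}[Plateau]\label{cor:plateau}
In the setting of Theorem~\ref{thm:global}:
\begin{enumerate}
\item[(a)] \emph{Small steps.} Fix the model and let $\beta=\beta_F(0)$. As $h\to0$,
\[I(\mu_h\mid\pi_\beta)=O(h^2),\qquad\|\mu_h-\pi_\beta\|_{\rm TV}=O(h),\qquad\E_{\mu_h}f=\kappa'(\beta)+O(h).\]
\item[(b)] \emph{Finite signal-to-noise ratio.} The equation $\beta=\E_{\pi_\beta}\theta$ has a solution. There is $c=c(F,M)>0$ such that, if $\beta$ is a solution, $\pi_\beta$ satisfies $\mathrm{LSI}(M)$, and
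\begin{equation}\label{eq:gain}
h\sup_x\big|\nabla|\nabla f|^2\big|\le c,
\end{equation}
then
\[I(\mu_h\mid\pi_\beta)+\KL(\mu_h\mid\pi_\beta)+W_2^2(\mu_h,\pi_\beta)\le CNh^2,\qquad|\E_{\mu_h}f-\kappa'(\beta)|\le CNh .\]
\item[(c)] \emph{No other temperature works.} Whether or not \eqref{eq:gain} holds, every real $\beta$ for which $\pi_\beta$ satisfies $\mathrm{LSI}(M)$ has
\[1+I(\mu_h\mid\pi_\beta)\ge C^{-1}(\beta-\E_{\pi_\beta}\theta)^2\int|\nabla f|^2\,\dd\mu_h .\]
\end{enumerate}
In (b) and (c), $C$ depends only on $F$ and $M$.
\end{corollary}
The left side of \eqref{eq:gain} is at most $2\sqrt{Nh^2}\sup\|\nabla^2f\|_{\rm op}$. The condition therefore holds for every admissible $f$ when $Nh^2$ is below a positive constant, and on the whole range $Nh^2\le M$ when the curvature of $f$ is below a positive constant. Neither constant depends on $N$. On the other hand, suppose the noise is Gaussian, $Nh^2\asymp1$ and $\inf|\nabla f|^2\asymp N$. Then $\theta$ exceeds $4F'(0)$ by a fixed amount, and (c) places $\pi_{4F'(0)}$, if it satisfies $\mathrm{LSI}(M)$, at Fisher information at least of order $N$.

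\begin{example}[Autoregressive mutation]\label{ex:ar}
In Li's simulations quality is the state, $\pi_0=N(0,1)$, and each evaluation has Gaussian noise of standard deviation $1/d$. In units of that noise, $f(x)=dx$, $s=\sqrt2$, $N=\max(1,d^2)$ and $\pi_\beta=N(\beta d,1)$. Let $h\to0$ with $d\ge1$ and $dh$ bounded. Part (b) gives
\[W_2\big(\mu_h,\ N(d\,\beta_F(d^2h^2),1)\big)\le Cdh .\]
By Lemma~\ref{lem:beta}(c), this Gaussian lies at distance of order $d^3h^2$ from $\pi_{4F'(0)}$. Since $dh=(d^3h^2)^{1/3}h^{1/3}$, we conclude that $W_2(\mu_h,\pi_{4F'(0)})\to0$ if and only if $d^3h^2\to0$.
\end{example}

\subsection{Large steps: existence}
\begin{proposition}[Existence of a stationary law]\label{prop:exist}
(a) Let $K$ be the autoregressive kernel on $\R^n$ with any $\rho\in(0,1)$. Suppose $a(x,y)$ is bounded below by a positive constant on $\{|y-x|\le\delta_0\}$ for some $\delta_0>0$. Then regime R has a unique stationary law and converges to it in total variation from every start. This applies to $a=F(\Delta)$ for every $F$ and every uniformly continuous $f$.

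(b) Let $F$ be symmetric and not logistic, and let $\pi_0=N(0,1)$. There are a smooth periodic $f$ and irreducible $\pi_0$-reversible kernels $K_h$ for which regime R with $a=F(\Delta)$ has no stationary law for any $h$. As $h\to0$, uniformly on compact sets, these kernels have step variance $h^2+o(h^2)$, third absolute moment $O(h^3)$, and $h^{-2}(K_h-I)g\to\frac12\mathcal Lg$ for smooth compactly supported $g$.
\end{proposition}
For bounded $f$, logistic noise always has a stationary law, namely the tilt. By (b) it is the only symmetric noise with this property, which answers the question in Section~3.4 of \citet{li2026}. Part (b) also shows that the local hypotheses of Li's theorem cannot by themselves yield a statement about stationary laws.

\section{Paired minibatch gates}
Theorem~\ref{thm:local} also covers gates that are not functions of $\Delta$. Let a task give $x\in\R^n$ the score $\langle g,x\rangle$, with $g\sim N(\mathbf 1,\sigma^2I)$, so that $f(x)=\sum_ix_i$. Scoring parent and child on the same $m$ fresh tasks gives
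\[a(x,y)=\Phi\big(\sqrt m\,\Delta/\tau_{xy}\big),\qquad\tau_{xy}=\sigma|y-x| .\]
Use the autoregressive kernel with $1-\rho^2=v/n$. The typical value of $\tau_{xy}$ is then $\tau=\sigma\sqrt v$, and $\kappa'(\beta)=n\beta$.

\begin{proposition}[Minibatch temperature]\label{prop:batch}
Fix $m$, $\sigma$ and $v$. Let $z$ solve $z/\lambda(z)=m/(m+\sigma^2)$, and put
\[\beta=2\sqrt{\lambda'(z)}\;\frac{\sqrt m}\tau .\]
The stationary laws $\mu_n$ satisfy $\mathcal E_\beta(\mu_n)\to0$ and $\int(f/n-\beta)^2\,\dd\mu_n\to0$ as $n\to\infty$.
\end{proposition}
The factor $2\sqrt{\lambda'(z)}$ does not depend on $v$, so smaller steps do not bring it down to $1.596$. It is about $1.73$ at $m=\sigma^2$ and increases to $2$ with $m$.

\section{Comparison with simulation}\label{sec:sim}
Table~\ref{tab} compares the prediction of Example~\ref{ex:ar} with the values reported in Table~1 of \citet{li2026}. We ran no new simulations and fitted no parameters. The largest discrepancy is $0.015$, against $0.204$ for the constant $4F'(0)=1.128$. The comparison is an illustration, since Theorem~\ref{thm:global} is proved only for small $h$.

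\begin{table}[h]\centering
\caption{Stationary mean of the state divided by $d$. Each cell gives $\beta_F(-2d^2\log\rho)$ from \eqref{eq:gauss} with $s=\sqrt2$, followed in parentheses by Li's value.}\label{tab}
\begin{tabular}{lcccc}\toprule
$d$ & $\rho=0.5$ & $0.9$ & $0.99$ & $0.998$\\\midrule
0.5 & 1.152 (1.148) & 1.132 (1.135) & 1.129 (1.124) & 1.128 (1.123)\\
1 & 1.203 (1.188) & 1.144 (1.142) & 1.130 (1.127) & 1.129 (1.127)\\
3 & 1.339 (1.332) & 1.221 (1.215) & 1.142 (1.143) & 1.131 (1.132)\\\bottomrule
\end{tabular}\end{table}

\section{Related work}
\paragraph{Noise as a temperature.} The closest result is Theorem~1 of \citet{li2026}. For Gaussian noise, its constant already appears in the stochastic annealing of \citet{ball2003}, who compare the acceptance function with Glauber's and note that the match deteriorates for large energy changes. \citet{angelini2023} find numerically that a minibatch rule for graph colouring behaves like Metropolis dynamics although it violates detailed balance. Their single-site steps are not Gaussian, so our results do not explain that experiment. Locating a steady state by setting the expected progress to zero is standard for evolution strategies on the noisy sphere \citep{beyer2001,arnold2002}, and the equation for $\beta_F$ is a condition of this kind. Our contribution is to show that it determines the stationary law.

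\paragraph{Scaling limits.} The regime of many coordinates and Gaussian increments of order one comes from \citet{roberts1997}. \citet[Proposition~1]{agrawal2023} show that acceptance rules satisfying detailed balance obey the zero-mean identity that we use to define $\beta_F$. \citet{jourdain2014} use entropy to study the long-time behaviour of the mean-field limit of the Metropolis algorithm. In those works the stationary law is known from the outset. Testing stationarity against a function of the density, as we do, goes back to \citet{dv1975}. Bounding a gradient by a relative entropy through a Bismut formula is also a known technique; see \citet{wang2014}.

\paragraph{Perturbed chains.} The bounds of \citet{alquier2016} and \citet{negrea2021} are informative when the one-step error is small compared with the mixing rate. For non-logistic noise at finite signal-to-noise ratio, the error relative to Barker's rule is of order one while relaxation takes at least of order $h^{-2}$ steps. \citet{medina2016} show that noise can make a Metropolis--Hastings chain transient. The birth--death construction in Proposition~\ref{prop:exist}(b) is in the spirit of their examples.

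\section{Discussion and limitations}
\paragraph{What to measure.} Li's calibration estimates the noise scale of the gate. Our results add one quantity, the variance of the quality step, which is available from the same parent--child pairs. For Gaussian noise the resulting correction to $\beta$ is upward and is less than a factor $\sqrt{\pi/2}\approx1.25$.

\paragraph{Limitations.} Theorem~\ref{thm:local} is informative only when $\varepsilon$ is small, and its conclusion is local. Theorem~\ref{thm:global} is restricted to Langevin kernels and asks for more smoothness than Li's generator limit. Its constants are not explicit, and we do not claim that its rates are optimal. When \eqref{eq:gain} fails, Corollary~\ref{cor:plateau}(c) identifies the only possible temperatures, but we do not prove that the stationary law is near a tilt. We give no mixing-time bound. Mutation is assumed reversible throughout, and we make no claim that language-model edits satisfy our hypotheses.

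\begin{thebibliography}{99}\small
\bibitem[Agrawal et~al.(2023)]{agrawal2023} S.~Agrawal, D.~Vats, K.~{\L}atuszy\'nski and G.~O. Roberts. Optimal scaling of MCMC beyond Metropolis. \emph{Advances in Applied Probability}, 55, 2023. arXiv:2104.02020.
\bibitem[Alquier et~al.(2016)]{alquier2016} P.~Alquier, N.~Friel, R.~Everitt and A.~Boland. Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. \emph{Statistics and Computing}, 26:29--47, 2016.
\bibitem[Angelini et~al.(2023)]{angelini2023} M.~C. Angelini, A.~G. Cavaliere, R.~Marino and F.~Ricci-Tersenghi. Stochastic gradient descent-like relaxation is equivalent to Metropolis dynamics in discrete optimization and inference problems. arXiv:2309.05337, 2023.
\bibitem[Arnold and Beyer(2002)]{arnold2002} D.~V. Arnold and H.-G. Beyer. Local performance of the (1+1)-ES in a noisy environment. \emph{IEEE Transactions on Evolutionary Computation}, 6:30--41, 2002.
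\bibitem[Ball et~al.(2003)]{ball2003} R.~C. Ball, T.~M.~A. Fink and N.~E. Bowler. Stochastic annealing. \emph{Physical Review Letters}, 91:030201, 2003.
\bibitem[Barker(1965)]{barker1965} A.~A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Australian Journal of Physics}, 18:119--133, 1965.
\bibitem[Beyer(2001)]{beyer2001} H.-G. Beyer. \emph{The Theory of Evolution Strategies}. Springer, 2001.
\bibitem[Donsker and Varadhan(1975)]{dv1975} M.~D. Donsker and S.~R.~S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics}, 28:1--47, 1975.
\bibitem[Elworthy and Li(1994)]{elworthy1994} K.~D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{Journal of Functional Analysis}, 125:252--286, 1994.
\bibitem[Jourdain et~al.(2014)]{jourdain2014} B.~Jourdain, T.~Leli\`evre and B.~Miasojedow. Optimal scaling for the transient phase of Metropolis Hastings algorithms: the longtime behavior. \emph{Bernoulli}, 20:1930--1978, 2014.
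\bibitem[Li(2026)]{li2026} Xiaomeng Li. Verifier noise is a temperature: testing tilt predictions in finite-budget LLM-guided search. arXiv:2611.09699, 2026.
\bibitem[Medina-Aguayo et~al.(2016)]{medina2016} F.~J. Medina-Aguayo, A.~Lee and G.~O. Roberts. Stability of noisy Metropolis--Hastings. \emph{Statistics and Computing}, 26:1187--1211, 2016.
\bibitem[Meyn and Tweedie(2009)]{meyn2009} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.
\bibitem[Negrea and Rosenthal(2021)]{negrea2021} J.~Negrea and J.~S. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. \emph{Advances in Applied Probability}, 53, 2021. arXiv:1702.07441.
\bibitem[Otto and Villani(2000)]{otto2000} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 173:361--400, 2000.
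\bibitem[Roberts et~al.(1997)]{roberts1997} G.~O. Roberts, A.~Gelman and W.~R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Annals of Applied Probability}, 7:110--120, 1997.
\bibitem[Sampford(1953)]{sampford1953} M.~R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics}, 24:130--132, 1953.
\bibitem[Villani(2009)]{villani2009} C.~Villani. Hypocoercivity. \emph{Memoirs of the American Mathematical Society}, 202(950), 2009.
\bibitem[Wang(2014)]{wang2014} F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. \emph{Annals of Probability}, 42:994--1019, 2014.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
We use the following \emph{drift criterion} \citep[Theorems 14.0.1 and 14.3.7]{meyn2009}. Let $P$ be an irreducible aperiodic kernel on $\R^n$ for which compact sets are small. Suppose $PU\le U-g+b\mathbf 1_{\mathcal C}$, where $U\ge0$ is finite, $\inf g>0$ and $\mathcal C$ is compact. Then $P$ has a unique stationary law $\mu$, converges to it in total variation from every start, and $\int g\,\dd\mu\le b$.

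\subsection{Lemma~\ref{lem:beta}}
Let $\phi_v$ be the $N(0,v)$ density and $\Lambda(p)=\int F(t)e^{-pt}\phi_v(t)\,\dd t$. The $N(u,v)$ density is $e^{-u^2/2v}e^{ut/v}\phi_v(t)$, so
\begin{equation}\label{eq:Lambda}
\bar A=e^{-u^2/2v}\Lambda(-u/v),\qquad\bar D=-e^{-u^2/2v}\Lambda'(-u/v),\qquad\bar A_b^*=e^{-u^2/2v}\Lambda(b+u/v).
\end{equation}
The measure $F\phi_v$ charges both open half-lines. Hence $(\log\Lambda)''>0$ and $\Lambda(p)\to\infty$ as $p\to\pm\infty$. So $\Lambda$ has exactly one critical point, and by \eqref{eq:Lambda} this point is $\beta_F(v)/2$. Also
\begin{equation}\label{eq:gamma}
\bar D/\bar A=u+v\,\partial_u\log\bar A,\qquad
\gamma(u,v):=\partial_u(\bar D/\bar A)=1+v\,\partial_u^2\log\bar A=\frac{(\log\Lambda)''(-u/v)}v>0 .
\end{equation}
Thus $\beta_F(v)$ is the unique zero of $\beta\mapsto\beta-2(\partial_u\log\bar A)(-\beta v/2,v)$, a function whose derivative is $\gamma$. The implicit function theorem shows that $\beta_F$ is $C^1$.

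(a) If $F$ is regular, then $\bar A>0$ and $\partial_u\bar A=\E F'(X)$ are $C^1$ on $\R\times[0,\infty)$, because $\partial_v=\frac12\partial_u^2$ on Gaussian averages. Moreover $\gamma(u,0)=1$. The same argument therefore applies up to $v=0$, where the zero is $2F'(0)/F(0)$.

(b) The function $F(t)e^{-bt/2}$ is even, so $\Lambda'(b/2)=0$.

(c) Here $\bar A=\Phi(u/\omega)$ with $\omega^2=v+s^2$. The equation becomes $\beta=2\lambda(z)/\omega$ with $z=\beta v/(2\omega)$. Hence $z/\lambda(z)=v/\omega^2$, and $\beta^2s^2=4\lambda^2(1-z/\lambda)=4\lambda'(z)$, since $\lambda'=\lambda(\lambda-z)$. \citet{sampford1953} proved that $0<\lambda'<1$ and $\lambda''>0$. Thus $z<\lambda(z)\le z+\lambda(0)$ for $z\ge0$. It follows that $z/\lambda(z)$ increases strictly from $0$ to $1$, and $\lambda'$ from $2/\pi$ to $1$. The derivative at $v=0$ follows from $z\sim\lambda(0)v/s^2$, $\lambda(0)^2=2/\pi$ and $\lambda''(0)=\lambda(0)(4/\pi-1)$.\qed

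\subsection{Theorem~\ref{thm:local}}\label{app:local}
Write $\beta_*=\beta_F(v)$ and $\delta=\beta_*-\beta$. Constants depend only on $F$ and $\Theta$.

\paragraph{Step 1: the Gaussian model.} We take $v>0$; if $v_-=0$, the inequalities of this step extend to $v=0$ by continuity. As a function of $u$, the ratio $\bar D/\bar A$ vanishes at $q=0$ and has derivative $\gamma$. Both $\gamma$ and $\bar A$ are positive and continuous on $\R\times[v_-,M]$. So on $\Theta$
\begin{equation}\label{eq:D}
q\bar D\ge c_0q^2,\qquad|\bar D|\le C_0|q| .
\end{equation}
By \eqref{eq:Lambda}, $\bar A_b^*-\bar A=e^{-u^2/2v}[\Lambda(b+u/v)-\Lambda(-u/v)]$. At $(b,u)=(\beta_*,-\beta_*v/2)$ both arguments equal the critical point of $\Lambda$, so this function and its gradient in $(b,u)$ vanish there. Its second derivatives in $(b,u)$ are continuous on $\R^2\times[v_-,M]$. Taylor's theorem gives, after enlarging $C_0$,
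\begin{equation}\label{eq:J}
|\bar A_\beta^*-\bar A|\le C_0(q^2+\delta^2)\qquad\text{on $\Theta$, for all }\beta\in\beta_F([v_-,M]).
\end{equation}
The function $\Psi(b)=\bar A_b^*-\bar A+(b-\beta_*)\bar D$ is convex in $b$, and $\Psi(\beta_*)\le C_0q^2$ by \eqref{eq:J}. At $b_1=-2u/v=\beta_*-2q/v$ we have $\bar A_{b_1}^*=\bar A$, so $\Psi(b_1)\le-2c_0q^2/v$. Set
\[v_0=\min(M,c_0/C_0),\qquad b(u,v)=\beta_*-\frac{2q}{\max(v,v_0)} .\]
If $v\ge v_0$, then $b=b_1$. If $v<v_0$, then $b=(1-v/v_0)\beta_*+(v/v_0)b_1$, and convexity gives $\Psi(b)\le C_0q^2-2c_0q^2/v_0\le-c_0q^2/v_0$. In both cases
\begin{equation}\label{eq:Psi}
\Psi(b(u,v))\le-c_0q^2/M .
\end{equation}
The function $b$ is Lipschitz on $\Theta$. Choose $b_0$ to bound $|b|$ and $|\beta_*|$ there, and write $b(x)=b(u(x),v(x))$.

\paragraph{Step 2: stationarity.} We may assume $\int\varepsilon\,\dd\mu<\infty$. Write $\mu=w\pi_0$ and let
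\[Q(\dd x,\dd y)=a(x,y)\mu(\dd x)K(x,\dd y).\]
By stationarity both marginals of $Q$ equal $A\mu$. In particular $w(x),w(y)\in(0,\infty)$ for $Q$-almost every pair.

If $g$ is finite almost everywhere and $(g(y)-g(x))^+\in L^1(Q)$, then $g(y)-g(x)$ is integrable with integral zero. Indeed, when $g$ is truncated to $[-k,k]$ the positive and negative parts have equal integrals, and both increase with $k$ to those of $g$. Taking $g=f$ gives $\int\Delta\,\dd Q=0$. Next,
\begin{equation}\label{eq:log}
\log\frac{w(y)}{w(x)}\le\frac{w(y)}{w(x)}e^{-b(y)\Delta}-1+b(y)\Delta .
\end{equation}
Exchanging $x$ and $y$ in the symmetric measure $\pi_0(\dd x)K(x,\dd y)$ shows that the first term on the right has $Q$-integral at most $\int A^*_{b(x)}(x)\,\dd\mu$, which is finite. Hence
\begin{equation}\label{eq:zero}
\int\Delta\,\dd Q=\int\log\frac{w(y)}{w(x)}\,\dd Q=0 .
\end{equation}

\paragraph{Step 3: the mean step.} Integrate \eqref{eq:log} and use \eqref{eq:zero}:
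\[0\le\int\big[A^*_{b(x)}(x)-A(x)+(b(x)-\beta)D(x)\big]\dd\mu+\int(b(y)-b(x))\Delta\,\dd Q
\le\int\big[\Psi(b)+\delta\bar D+C\varepsilon\big]\dd\mu .\]
By \eqref{eq:D} and \eqref{eq:Psi}, $\Psi(b)+\delta\bar D\le-c_0q^2/(2M)+C\delta^2$. Therefore $\int q^2\,\dd\mu\le C\int(\delta^2+\varepsilon)\,\dd\mu$. By \eqref{eq:J} the same bound holds for $\int|A_\beta^*-A|\,\dd\mu$.

\paragraph{Step 4: the Dirichlet form.} Let $L=e^{-\beta\Delta}w(y)/w(x)$. Expanding the square and using reversibility,
\[\mathcal E_\beta(\mu)=\int(A+A_\beta^*)\,\dd\mu-2\int\sqrt L\,\dd Q .\]
Since $\sqrt L\ge1+\frac12\log L$, \eqref{eq:zero} gives $\int\sqrt L\,\dd Q\ge\int A\,\dd\mu$. So $\mathcal E_\beta(\mu)\le\int(A_\beta^*-A)\,\dd\mu$.\qed

\subsection{Theorem~\ref{thm:global}}\label{app:global}
Constants $c,C$ depend only on $F$ and $M$, and $h_0$ is decreased finitely many times. From the start, $Mh^2\le1/4$. Put
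\[r=hR,\qquad u_0=\tfrac12h^2\mathcal Lf,\qquad v=h^2|\nabla f|^2,\qquad\Delta_t=f(Z_t)-f(x),\qquad W^*=\sup_{t\le h^2}|W_t| .\]
By (A1), $|u_0|\le Cr$ and $v\le M$. Also $r\ge h$, and $|\nabla V|^2\le2MV$ because $V\ge0$ has Hessian at most $M$. Norms $\|\cdot\|_p$ refer to the diffusion started at $x$, and $r$ without an argument means $r(x)$.

\paragraph{Step 1: one-step estimates.} Doob's inequality gives $\|W^*\|_p\le C_ph\sqrt n\le C_pr$ and
\[\E e^{(W^*)^2}\le4(1-2h^2)^{-n/2}\le C.\]
For $t\le h^2$, Gronwall's lemma gives $|Z_t-x|\le2W^*+h^2|\nabla V(x)|$, and so $R(Z_t)\le2R(x)+2MW^*$. By It\^o's formula,
\[\Delta_t=\int_0^t\nabla f(Z)\cdot\dd W+h^{-2}\int_0^tu_0(Z_{t'})\,\dd t' .\]
The martingale has quadratic variation at most $Nh^2\le\min(M,r^2)$, and the second term is at most $C(r+W^*)$ in absolute value. Hence
\begin{equation}\label{eq:mom}
\|Z_t-x\|_p+\|\Delta_t\|_p+\|r(Z_t)\|_p\le C_pr,\qquad\E e^{c\Delta_t^2}\le Ce^{Cr^2}.
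\end{equation}
For $g\in\{u_0,v\}$, (A2) gives $|\nabla g|\le Mhr$ and $|\mathcal Lg|\le Mr^2$ pointwise. It\^o's formula then yields
\begin{equation}\label{eq:slow}
|\E[g(Z_t)-g(x)]|\le Ch^2r^2,\qquad\|g(Z_t)-g(x)\|_2\le Ch^2r(1+r).
\end{equation}
The Jacobian $J_t=\partial Z_t/\partial x$ solves $\dot J=-\frac12\nabla^2V(Z)J$, so $\|J_t-I\|_{\rm op}\le Mh^2$. Therefore
\begin{equation}\label{eq:Y}
Y:=J_{h^2}^\top\nabla f(Z_{h^2})-\nabla f(x)\qquad\text{satisfies}\qquad\|Y\|_2\le Cr .
\end{equation}

\paragraph{Step 2: existence and tails.} Let $U=e^{V/2}$ and $\Gamma(x)=h^2|\nabla V(x)|^2/8$, and let $\eta\in(0,1/2)$.

To bound $A(x)$ from below, add the constant drift $(\frac12-\eta)\nabla V(x)$ to the diffusion. The new path law has relative entropy $(1-2\eta)^2\Gamma$ with respect to the old. Its drift is $-\eta\nabla V(x)-\frac12(\nabla V(Z_t)-\nabla V(x))$, which by Gronwall's lemma has norm at most $C(\eta|\nabla V(x)|+W^*)$. It\^o's formula and (A1) give $\E\Delta^2\le C(1+\eta^2\Gamma)$ under the new law, with $C$ independent of $\eta$. Regularity gives $\log F(t)\ge-C(1+t^2)$. By Jensen's inequality,
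\[\log A(x)\ge-C-C\eta^2\Gamma-(1-2\eta)^2\Gamma\ge-C-(1-2\eta)\Gamma\]
once $\eta$ is a small enough constant, which we now fix. In particular $A\ge ce^{-\Gamma}\ge ce^{-r^2}$.

Girsanov's theorem and It\^o's formula for $V$ give
\[K_hU(x)=U(x)\,\E\exp\int_0^{h^2}\Big(\tfrac14\tr\nabla^2V-\tfrac18|\nabla V|^2\Big)(x+W_t)\,\dd t .\]
We have $h^2\tr\nabla^2V\le M^2$ and $|\nabla V(x+W_t)|^2\ge(1-\eta)|\nabla V(x)|^2-M^2(W^*)^2/\eta$. If $M^2h^2\le8\eta$, it follows that
\[K_hU\le Ce^{-(1-\eta)\Gamma}U\le Ce^{-\eta\Gamma}AU .\]
So $K_hU\le AU/2$ outside a set $\mathcal C=\{\Gamma\le C\}$. On $\mathcal C$ we have $V\le MR^2\le C/h^2$, so $\mathcal C$ is compact and $K_hU\le e^{C/h^2}$ there. Moreover $\Gamma\le V/4$, so $AU\ge ce^{V/4}$. Hence
\[PU-U\le K_hU-AU\le-ce^{V/4}+e^{C/h^2}\mathbf 1_{\mathcal C}.\]
The kernel $K_h$ has a smooth, positive, symmetric density $k$ with respect to $\pi_0$, and $F>0$. Thus $P$ is irreducible and aperiodic, and compact sets are small. The drift criterion gives existence, uniqueness and convergence, with $\int e^{V/4}\,\dd\mu\le e^{C/h^2}$ for $\mu=\mu_h$. The measure $A\mu$ is the second marginal of $Q$ and $A>0$, so $\mu=w\pi_0$ for some $w$.

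Since $r^2\le2M+4Mh^2V$, we get $\int\exp(r^2/(16Mh^2))\,\dd\mu\le e^{C/h^2}$. Hence there is a constant $r_0$ such that, with $\Omega=\{r\le r_0\}$,
\begin{equation}\label{eq:tail}
\int_{\Omega^c}\exp\Big(\frac{r^2}{32Mh^2}\Big)\dd\mu\le e^{-1/h^2}.
\end{equation}
For any given constant $C'$, decreasing $h_0$ therefore ensures $\int_{\Omega^c}e^{C'r^2}\dd\mu\le e^{-1/h^2}$. In particular $\int r^4\,\dd\mu\le C$.

\paragraph{Step 3: Gaussian approximation.} Choose a constant $M'\ge M$ with $|u_0|\le M'$ on $\Omega$, and let $u$ be $u_0$ truncated to $[-M',M']$. We apply Theorem~\ref{thm:local} with $\Theta=[-M',M']\times[0,M']$.

Fix $x\in\Omega$. Let $G(z)$ be $F(z)$, $zF(z)$, or $e^{bz}F(-z)$ with $|b|\le b_0$. Let $G_t(z)=\E G(z+X_t)$, where $X_t$ is Gaussian with mean $(1-t/h^2)u_0(x)$ and variance $(1-t/h^2)v(x)$. The first three $z$-derivatives of $G_t$ are bounded by $Ce^{C|z|}$. It\^o's formula for $G_t(\Delta_t)$ gives
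\[\E_xG(\Delta)-G_0(0)=\frac1{h^2}\int_0^{h^2}\E\Big[G_t'(\Delta_t)\big(u_0(Z_t)-u_0(x)\big)+\tfrac12G_t''(\Delta_t)\big(v(Z_t)-v(x)\big)\Big]\dd t .\]
By \eqref{eq:mom}, $G_t'(\Delta_t)$ and $G_t''(\Delta_t)$ are within $Cr$, in $L^2$, of the constants $G_t'(0)$ and $G_t''(0)$. The two bounds in \eqref{eq:slow} then show that the right side is at most $Ch^2r^2$ in absolute value. The last term of $\varepsilon$ obeys the same bound by the Cauchy--Schwarz inequality. So $\varepsilon\le Ch^2r^2$ on $\Omega$, while $\varepsilon\le Ce^{Cr^2}$ everywhere by \eqref{eq:mom}. Using \eqref{eq:tail} and $r\ge h$, Theorem~\ref{thm:local} gives
\begin{equation}\label{eq:defect}
\int|A_\beta^*-A|\,\dd\mu\le C\int(\theta-\beta)^2\,\dd\mu+Ch^2\int r^2\,\dd\mu .
\end{equation}

\paragraph{Step 4: the law of the previous state.} From now on $G(z)=e^{\beta z}F(-z)$. Stationarity says that, for almost every $x$,
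\begin{equation}\label{eq:stat}
A(x)w(x)=\int k(x,y)F(-\Delta)\,\mu(\dd y).
\end{equation}
Define the probability measures
\[B_x(\dd y)=\frac{k(x,y)F(-\Delta)\,\mu(\dd y)}{A(x)w(x)},\qquad T_x(\dd y)=\frac{G(\Delta)K_h(x,\dd y)}{A_\beta^*(x)},\]
and let $H(x)=\KL(B_x\mid T_x)$. The measure $\tilde Q=A(x)\mu(\dd x)B_x(\dd y)$ is $Q$ with its coordinates exchanged, and
\[\log\frac{\dd B_x}{\dd T_x}(y)=\log\frac{w(y)}{w(x)}-\beta\Delta+\log\frac{A_\beta^*(x)}{A(x)} .\]
Integrating against $\tilde Q$ and using \eqref{eq:zero},
\begin{equation}\label{eq:H}
\int AH\,\dd\mu=\int A\log\frac{A_\beta^*}A\,\dd\mu\le\int(A_\beta^*-A)\,\dd\mu .
\end{equation}

\paragraph{Step 5: the score.} We use two standard formulas. Let $p(x,\cdot)$ be the Lebesgue density of $K_h(x,\cdot)$. Then
\begin{align}
(\nabla_x\log k)(x,Z_{h^2})&=\E\Big[h^{-2}\int_0^{h^2}J_t^\top\dd W_t\,\Big|\,Z_{h^2}\Big],\label{eq:bel}\\
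(\nabla_y\log p)(x,Z_{h^2})&=-\E\Big[h^{-2}\int_0^{h^2}\big(I+\tfrac t2\nabla^2V(Z_t)\big)\dd W_t\,\Big|\,Z_{h^2}\Big].\label{eq:ibp}
\end{align}
The first is the Bismut--Elworthy--Li formula \citep{elworthy1994}. It comes with the identity $\E_x[\varphi(y)\nabla_x\log k]=\E[J_{h^2}^\top\nabla\varphi(Z_{h^2})]$, which by truncation holds for $C^1$ functions $\varphi$ that grow, with their gradients, at most exponentially. The second is the integration by parts formula of \citet[Theorems 2.4 and 3.1]{wang2014}. Put
\[S(x,y)=\nabla_x\log\big[k(x,y)F(-\Delta)\big]=\nabla_x\log k(x,y)+\frac{F'(-\Delta)}{F(-\Delta)}\nabla f(x).\]

\emph{A crude bound.} We have $\tilde Q\le\mu(\dd y)K_h(y,\dd x)$ and $\nabla_x\log k(x,y)=\nabla_x\log p(y,x)+\nabla V(x)$. The right side of \eqref{eq:ibp} has $L^4$ norm at most $C\sqrt n/h\le Ch^{-2}$. Together with \eqref{eq:mom}, regularity of $F$ and $\int r^4\,\dd\mu\le C$, this gives
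\begin{equation}\label{eq:crude}
\int|S|^4\,\dd\tilde Q\le Ch^{-8}.
\end{equation}
By Fubini's theorem we may therefore differentiate \eqref{eq:stat} in the weak sense. The function $A$ is positive and $C^1$, with $\nabla A=\E[F'(\Delta)Y]$, so $|\nabla A|\le Cr$ by \eqref{eq:Y}. Thus $w\in W^{1,1}_{\rm loc}$ and
\begin{equation}\label{eq:score}
\nabla\log w(x)=\E_{B_x}S-\nabla\log A(x).
\end{equation}

\emph{On $\Omega$.} Here $A$ and $A_\beta^*$ lie between positive constants, by \eqref{eq:mom} and positivity of $F$. Since $G(z)F'(-z)/F(-z)=\beta G(z)-G'(z)$, the identity above with $\varphi=G(f(\cdot)-f(x))$ gives
\[A_\beta^*(x)\big(\E_{T_x}S-\beta\nabla f(x)\big)=\E[G'(\Delta)Y],\qquad\text{so}\qquad|\E_{T_x}S-\beta\nabla f(x)|\le Cr .\]
Let $e$ be a unit vector. The component along $e$ of the martingale in \eqref{eq:bel} has quadratic variation at most $C/h^2$. The second term of $S$ has norm at most $C(1+|\Delta|)/h$. Jensen's inequality and \eqref{eq:mom} give $\E_x\exp(ch^2\langle S,e\rangle^2)\le C$. By the Cauchy--Schwarz inequality the same holds under $T_x$, with other constants. Hence
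\[\log\E_{T_x}\exp\big(t\langle S-\E_{T_x}S,e\rangle\big)\le Ct^2/h^2\qquad\text{for all real }t.\]
The variational formula for relative entropy gives $t\langle\E_{B_x}S-\E_{T_x}S,e\rangle\le H(x)+Ct^2/h^2$. Optimising over $t$ and $e$, we get $|\E_{B_x}S-\E_{T_x}S|^2\le CH(x)/h^2$. By \eqref{eq:score},
\[|\nabla\log w-\beta\nabla f|^2\le Ch^{-2}AH+Cr^2\qquad\text{on }\Omega .\]

\emph{Off $\Omega$.} By \eqref{eq:crude}, \eqref{eq:tail} and $A\ge ce^{-r^2}$,
\[\int_{\Omega^c}|\E_{B_x}S|^2\,\dd\mu\le\Big(\int|S|^4\,\dd\tilde Q\Big)^{1/2}\Big(\int_{\Omega^c}A^{-1}\dd\mu\Big)^{1/2}\le Ch^{-4}e^{-1/(2h^2)}\le Ch^2 .\]
The terms $|\nabla\log A|\le Cre^{r^2}$ and $|\beta\nabla f|\le C/h$ also contribute at most $Ch^2$, by \eqref{eq:tail}. Combining the two regions with \eqref{eq:H} and \eqref{eq:defect},
\begin{equation}\label{eq:almost}
I(\mu\mid\pi_\beta)\le\frac C{h^2}\int(\theta-\beta)^2\,\dd\mu+C\int r^2\,\dd\mu .
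\end{equation}

\paragraph{Step 6: the second moment.} Apply \eqref{eq:almost} with $\beta=\beta_F(0)$. Then $|\theta-\beta|\le CNh^2$, so $I(\mu\mid\pi_\beta)\le CN^2h^2+C\le CN$, and hence $\int|\nabla\log w|^2\,\dd\mu\le CN$. Integrate by parts, using cutoff functions; this is justified because $|\nabla V|$ and $|\nabla\log w|$ lie in $L^2(\mu)$. We obtain
\[\int|\nabla V|^2\,\dd\mu=\int\big(\tr\nabla^2V+\nabla V\cdot\nabla\log w\big)\,\dd\mu\le CN+\tfrac12\int|\nabla V|^2\,\dd\mu .\]
Thus $\int R^2\,\dd\mu\le CN$, that is, $\int r^2\,\dd\mu\le CNh^2$. Inserting this in \eqref{eq:almost} proves \eqref{eq:main}.\qed

\subsection{Corollary~\ref{cor:plateau}}
(a) Here $|\theta-\beta|=O(h^2)$, so \eqref{eq:main} gives $I=O(h^2)$. A probability measure proportional to $e^{-\tilde V}$ satisfies a Poincar\'e inequality if $\frac12|\nabla\tilde V|^2-\tr\nabla^2\tilde V\to\infty$ at infinity \citep[Theorem A.1]{villani2009}. By (A1) this applies to $\tilde V=V-\beta f$. With $\varphi=\dd\mu_h/\dd\pi_\beta$ we get
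\[\|\sqrt\varphi-1\|^2_{L^2(\pi_\beta)}\le2\operatorname{Var}_{\pi_\beta}\sqrt\varphi=O(h^2).\]
By the Cauchy--Schwarz inequality, $|\E_{\mu_h}g-\E_{\pi_\beta}g|\le O(h)\,(\|g\|_{L^2(\mu_h)}+\|g\|_{L^2(\pi_\beta)})$. Apply this to bounded $g$, and to $g=f$, for which $f^2=O(R^2)$.

(b) The map $\beta\mapsto\E_{\pi_\beta}\theta$ is continuous with values in the compact interval $\beta_F([0,M])$, so it has a fixed point. By \citet{otto2000}, $\mathrm{LSI}(M)$ implies $W_2^2(\nu,\pi_\beta)\le4M\,\KL(\nu\mid\pi_\beta)$ and $\operatorname{Var}_{\pi_\beta}g\le2M\E_{\pi_\beta}|\nabla g|^2$. Let $\ell$ be the left side of \eqref{eq:gain}, so that $\ell^2\le4M^2Nh^2$ and $\theta$ is $Ch\ell$-Lipschitz. Let $\beta$ be any number for which $\pi_\beta$ satisfies $\mathrm{LSI}(M)$, and put $\beta'=\E_{\pi_\beta}\theta$. An optimal coupling of $\mu_h$ and $\pi_\beta$ gives $\int(\theta-\beta')^2\,\dd\mu_h\le Ch^2\ell^2(1+W_2^2(\mu_h,\pi_\beta))$. By \eqref{eq:main},
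\begin{equation}\label{eq:loop}
I(\mu_h\mid\pi_{\beta'})\le CNh^2+C\ell^2I(\mu_h\mid\pi_\beta),
\end{equation}
and both Fisher informations are finite. If $\beta'=\beta$ and $C\ell^2\le1/2$, this gives $I(\mu_h\mid\pi_\beta)\le CNh^2$. The bounds on $\KL$ and $W_2$ follow. So does the bound on the mean, because $f$ is $\sqrt N$-Lipschitz.

(c) We have $(\beta-\beta')^2\int|\nabla f|^2\,\dd\mu_h\le2I(\mu_h\mid\pi_\beta)+2I(\mu_h\mid\pi_{\beta'})$. Now use \eqref{eq:loop}, in which $Nh^2$ and $\ell$ are bounded.\qed

\subsection{Proposition~\ref{prop:exist}}
(a) Put $\bar h=\sqrt{1-\rho^2}$ and $U(x)=\exp(|x|^2/(2+2\rho))$. A Gaussian integral gives $KU=\rho^{-n/2}U^\rho$. Recentring the proposal from $\rho x$ to $x$ gives
\[A(x)U(x)=U(x)^\rho\,\E\Big[a(x,x+\bar h\xi)\exp\Big(-\frac{\bar h\,x\cdot\xi}{1+\rho}\Big)\Big].\]
Suppose that $c,t>0$ satisfy
\begin{equation}\label{eq:cone}
\E\big[a(x,x+\bar h\xi)\,\mathbf 1\{\xi\cdot e\ge t\}\big]\ge c\qquad\text{for all $x$ and all unit vectors $e$.}
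\end{equation}
Taking $e$ opposite to $x$, we obtain
\begin{equation}\label{eq:ardrift}
PU-U\le KU-AU\le U^\rho\big(\rho^{-n/2}-c\,e^{t\bar h|x|/2}\big).
\end{equation}
Under the hypothesis of (a), \eqref{eq:cone} holds with $t=\delta_0/(2\bar h)$, as one sees by restricting to $|\xi|\le2t$. On each ball, $P(x,\dd y)$ dominates a positive multiple of $\mathbf 1\{|y-x|\le\delta_0\}\,\dd y$. Iterating, $P$ is irreducible and aperiodic and compact sets are small. The drift criterion applies.

(b) There are numbers $t_1,\dots,t_k$ with sum zero and $\prod F(t_i)>\prod F(-t_i)$. To see this, suppose first that $F>0$ everywhere. Then $\log(F(t)/F(-t))$ is odd and monotone but not linear, hence not additive, and three numbers suffice. If instead $F(-t)=0$ for some $t$, take $t_1=t$ and $t_2=\dots=t_k=-t/(k-1)$ with $k$ large.

Extend $(t_i)$ periodically and put $z_j=t_1+\dots+t_j$, $z_0=0$. After a cyclic shift we may assume $z_j\le0$ for all $j$. Let $f\le0$ be smooth and periodic, and equal to each $z_j$ on some interval. Choose $\alpha\in(0,1)$ with $\alpha^k\prod F(t_i)>\prod F(-t_i)$. For each $h$, choose disjoint intervals $C_j\subset\{f=z_j\}\cap(1/h,\infty)$, $j\ge0$, with $\pi_0(C_j)=\epsilon\alpha^j$ for a small $\epsilon>0$. Let $O=\R\setminus\bigcup_{j\ge1}C_j$, and define $K_h$ as follows.
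\begin{itemize}
\item Between points of $O$ use the autoregressive density with $\rho=e^{-h^2/2}$, halved if either point is in $C_0$.
\item From $C_j$, move with probability $\alpha/4$ to a point drawn from $\pi_0(\cdot\mid C_{j+1})$. If $j\ge1$, move with probability $1/4$ to a point drawn from $\pi_0(\cdot\mid C_{j-1})$.
\item With the remaining probability, stay.
\end{itemize}
This kernel is $\pi_0$-reversible and irreducible. From a fixed compact set and for small $h$, it differs from the autoregressive kernel only in suppressing some jumps into $(1/h,\infty)$. These contribute less than any power of $h$ to each moment, which gives the stated local properties.

Suppose $\mu$ is stationary. Balancing the flows into and out of $\bigcup_{i>j}C_i$ gives $\mu(C_j)\,\alpha F(t_{j+1})=\mu(C_{j+1})F(-t_{j+1})$. Over one period,
\[\mu(C_j)\,\alpha^k\prod F(t_i)=\mu(C_{j+k})\prod F(-t_i).\]
Thus $\mu(C_{j+k})\ge\mu(C_j)$ for all $j$, and summability forces $\mu(C_j)=0$ for every $j\ge0$. So $\mu(O)=1$. But from each point of $O$ the chain enters $C_0$ with positive probability, since $f$ is maximal on $C_0$. Hence $\mu(C_0)>0$, a contradiction.\qed

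\subsection{Proposition~\ref{prop:batch}}
Constants now depend on $m$, $\sigma$ and $v$. Since $a\ge\Phi(-\sqrt{mn}/\sigma)$, Proposition~\ref{prop:exist}(a) gives a unique stationary law $\mu_n$, and $\mu_n\ll\pi_0$ because $A>0$.

We have $a(x,x+\bar h\xi)=\Phi(\sqrt m\,\zeta/\sigma)$, where $\zeta=\mathbf 1\cdot\xi/|\xi|$ satisfies $\E\zeta^2=1$. As $\Pr(|\zeta|>4)\le1/16<\Phi(-1)$, condition \eqref{eq:cone} holds with $t=1$ and with $c$ independent of $n$. Also $\rho^{-n/2}\le C$ for large $n$, and $\bar h=\sqrt{v/n}$. By \eqref{eq:ardrift},
\[PU-U\le-U^\rho+e^{Cn}\mathbf 1\{|x|\le C\sqrt n\}.\]
For large $n$ the drift criterion gives $\int e^{|x|^2/5}\,\dd\mu_n\le e^{Cn}$. So for a large constant $C_1$ and $\Omega=\{|x|\le C_1\sqrt n\}$,
\begin{equation}\label{eq:btail}
\int_{\Omega^c}e^{|x|^2/10}\,\dd\mu_n\to0 .
\end{equation}

Given $x$, the step $\Delta$ is exactly $N(u_0(x),v)$, where $u_0=-(1-\rho)f$ satisfies $|u_0|\le v|x|/\sqrt n$. Let $u$ be $u_0$ truncated at $\pm vC_1$. Apply Theorem~\ref{thm:local} with $F=\Phi(\sqrt m\,\cdot/\tau)$ and the constant variance $v$. By \eqref{eq:gauss}, $\beta_F(v)$ is the stated $\beta$.

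Uniformly over $x\in\Omega$, $|y-x|\to\sqrt v$ in probability, so $a(x,y)-F(\Delta)$ and $a(y,x)-F(-\Delta)$ tend to zero in probability. On $\Omega$ the exponential moments of $\Delta$ are uniformly bounded, and $|u(y)-u(x)|\le(1-\rho)|\Delta|$. Hence $\varepsilon\to0$ uniformly on $\Omega$. Everywhere $\varepsilon\le Ce^{C|x|/\sqrt n}$, so \eqref{eq:btail} gives $\int\varepsilon\,\dd\mu_n\to0$.

Theorem~\ref{thm:local} now yields $\mathcal E_\beta(\mu_n)\to0$ and $\int(u+\beta v/2)^2\,\dd\mu_n\to0$. By \eqref{eq:btail} we may replace $u$ by $u_0=-vf/(n(1+\rho))$ in the last integral. Since $\rho\to1$, this gives $\int(f/n-\beta)^2\,\dd\mu_n\to0$.\qed

\end{document}
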